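# Post-Model-Selection Estimators Conditional on an Incorrect Model: A Uniform Approximation, and Reverse Versus Forward Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leeb and Pötscher (2003) found the distribution of a post-model-selection estimator conditional on selecting an incorrect model in the normal linear model with fixed regressors. We treat the same problem for M-estimators with a smooth convex contrast, iid data and nested models of fixed dimension chosen by sequential tests. We assume non-degenerate exponential tilts with exponential moments, and confine the estimate to a compact set. Under a non-lattice condition we obtain an explicit approximation to the conditional distribution. It is uniform over compact classes of laws and needs no lower bound on the selection probability. It concentrates at the *reverse* Kullback–Leibler projection, which can differ from the usual pseudo-true parameter. If this projection is unique and non-degenerate, it is estimated at rate $n^{-1/2}$ conditionally on selection. In any model containing a certain exponential arc, it is then the only continuous extension of the true parameter that can be estimated consistently given the selection. In normal linear regression with bounded random regressors it is the modal regression coefficient.

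Mathematics Subject Classification: 62E20, 62F12, 60F10, 62J05
JEL-Classification: C13, C20, C52

## 1 Introduction

The coefficients reported after model selection belong to the model that was chosen, so it is natural to study them conditionally on that choice. If the chosen model is incorrect, one must also say what they estimate. The customary answer is the pseudo-true parameter, which minimizes the expected contrast within the model (White (1982)). In likelihood problems it corresponds to the forward Kullback–Leibler projection of the true law on the model. We show that, conditionally on selection, this answer is in general wrong, and we determine the right one.

Sen (1979) and Pötscher (1991) derived limiting distributions after model selection in general models. Their arguments cover models that are selected with positive limiting probability. Leeb and Pötscher (2003), henceforth LP, removed this restriction in the normal linear model with fixed regressors. There the conditional distribution is uniformly close to an excised normal distribution centered at the mean of the restricted least-squares estimator. LP left open how far this generalizes (Remark 6.6(ii); we use the numbering of their March 2000 version).

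Conditioning on the selected model has since become a standard approach to inference (Fithian, Sun and Taylor (2014), Lee et al. (2016)). Outside the normal model, its asymptotic theory takes one of two routes:

- It excludes rare selections. Tibshirani et al. (2018) use local parameters for their conditional results. Rasines and Young (2023) treat general parametric models with selection probabilities bounded away from zero, and name vanishing probabilities as an important open case.
- It changes the procedure by adding noise or holding out data (Tian and Taylor (2018), Panigrahi (2023)). With Gaussian noise, Wang, Panigrahi and He (2024) reach selection probabilities of order $\exp(-o(n^{1/3}))$.

A fixed incorrect model, however, is selected with probability of order $e^{-cn}$. We cover the whole range down to that order, for the non-randomized procedure of LP applied to a smooth convex contrast and iid data. Under the assumptions of Section 2 we obtain the following.

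1. For non-lattice scores there is an explicit uniform approximation to the conditional distribution and to the selection probability (Theorem 3.2). It also covers laws for which the limit is not normal or the rate is not $n^{-1/2}$.
2. The estimator concentrates at the reverse projection $\beta^*$. This holds for a wide class of selection procedures (Theorem 3.1). If $\beta^*$ is unique and non-degenerate, the rate is $n^{-1/2}$ (Theorem 4.1). If also the score is non-lattice and the information equality holds, the excised normal law of LP is valid for all selection probabilities $e^{-o(n)}$, provided it is centered at $\beta^*$ (Corollary 4.2).
3. No other estimator can restore the customary target. Along the exponential arc from the true law to its projection, every target that is consistently estimable given the selection is constant (Theorem 5.1).
4. The phenomenon occurs in the model of LP itself once the regressors are random and bounded. Least squares then estimates the modal regression coefficient (Proposition 6.1). In particular, given that all slopes are dropped, the sample mean converges to the *mode* of the response, if the mode is unique.

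Several ingredients are classical. That conditioning on a rare event leads to an information projection is the Gibbs principle (Csiszár (1984)), and Theorem 3.1 is an instance of it. The parameter $\beta^*$ is known in econometrics as the population value of the exponential tilting estimator (Kitamura and Stutzer (1997), Schennach (2007)). Tilting at each candidate value of the estimator comes from saddlepoint theory (Field (1982), Almudevar, Field and Robinson (2000)), and our local limit lemma follows Stone (1965). The main additional difficulty is that the rare event must be resolved to within $1/n$ of its curved boundary, uniformly as it passes from typical to exponentially rare. It is also known that a *tested* normal mean may not be consistently estimable after selection, cf. Tian and Taylor (2018). Theorem 5.1 concerns the *retained* coefficients, for which no such problem arises in the setting of LP.

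Section 2 describes the framework. Section 3 gives the uniform approximation, and Section 4 the rates and limiting distributions. Section 5 identifies the estimable target. Section 6 treats linear regression, and Sections 7 and 8 contain remarks and conclusions. The proofs are in the appendices.

## 2 The Model and Estimators

Let $Z_1,\dots,Z_n$ be iid with law $F$. Let $\rho(z,\theta)\ge0$ be convex and four times continuously differentiable in $\theta\in\mathbf R^P$, and put $L_n(\theta)=\sum_i\rho(Z_i,\theta)$. The candidate models are $M_j=\{\theta:\theta_{j+1}=\dots=\theta_P=0\}$, and $m_j=\inf_{M_j}L_n$.

We treat two cases together. In the likelihood case $\hat\sigma^2=1$, and we put $v(z,\theta)=1$. In the least-squares case $\hat\sigma^2=2m_P/(n-P)$, and we put $v=2\rho$. Test $j$ rejects if

$$2(m_{j-1}-m_j)\ge c_j^2\hat\sigma^2. \tag{1}$$

The selected order $\hat p$ is the largest $j$ for which test $j$ rejects, and is zero if none does. For $\rho=(y-x'\theta)^2/2$ this is exactly the procedure of LP.

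Fix $p$ with $1\le p<P$ and put $q=P-p$. We assume $c_j>0$ for $j>p$ and $c_p\ge0$. The choice $c_p=0$ protects the first $p$ coefficients. For $x\in\mathbf R^P$ let $x[p]$ and $x[\neg p]$ be its first $p$ and last $q$ coordinates, and let $x^{(j)}$ be $x$ with the coordinates beyond $j$ set to zero. The leading $p\times p$ block of a matrix $J$ is $J_p$. We identify $b\in\mathbf R^p$ with $(b,0)\in M_p$.

Let $\hat\theta(p)$ be a measurable choice of minimizer of $L_n$ over $M_p$, and let $B\subset\mathbf R^p$ be a compact box with non-empty interior. We condition on

$$E_n=\{\hat p=p,\ \hat\theta(p)\text{ exists and lies in }B\}.$$

The box plays the role of a compact parameter space. It is removed in Section 6.

The *pseudo-true parameter* $\beta^\circ(F)$ minimizes $E_F\rho(Z,b)$ over $b$; we take it to be unique whenever we refer to it. To define its competitor, let $g(z,b)\in\mathbf R^P$ be the full gradient of $\rho(z,\cdot)$ at $(b,0)$, and put

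$$W(b)=W_F(b)=\inf_{\lambda\in\mathbf R^P}E_F\,e^{\lambda'g(Z,b)},\qquad \frac{dQ_b}{dF}=\frac{e^{\lambda(b)'g(\cdot,b)}}{W(b)},\tag{2}$$

where $\lambda(b)$ attains the infimum. Write $E_b$ and $\Pr_b$ for sampling from $Q_b$, and let

$$J(b)=E_b\nabla^2\rho(Z,b),\qquad \Sigma(b)=\mathrm{Cov}_b\,g(Z,b),\qquad \sigma^2(b)=E_bv(Z,b).$$

Let $\mathcal F$ be a class of laws that is compact in total variation; a single law is allowed. We use the following assumptions, for some $\eta>0$ and measurable $D\ge1$.

- **(A1)** Within distance $\eta$ of $B\times\{0\}$, the function $\rho(z,\cdot)$ and its partial derivatives up to order four are bounded by $D(z)$.
- **(A2)** The infimum in (2) is attained, and $|\lambda(b)|$, $E_Fe^{\eta D}$ and $E_be^{\eta D}$ are bounded on $\mathcal F\times B$.
- **(A3)** On $\mathcal F\times B$, the number $\sigma^2(b)$ and the eigenvalues of $J(b)$ and $\Sigma(b)$ are at least $\eta$.
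- **(A4)** For each $F\in\mathcal F$, all maximizers of $W_F$ over $B$ are interior points.

Under (A1) and (A2) we have $E_bg(Z,b)=0$. Every law $Q$ with $E_Qg(Z,b)=0$ satisfies

$$\mathrm{KL}(Q\|F)=\mathrm{KL}(Q\|Q_b)-\log W(b).\tag{3}$$

So $-\log W(b)$ is the smallest value of $\mathrm{KL}(Q\|F)$ among the laws $Q$ under which $M_p$ is correct with true parameter $b$. We call a maximizer of $W$ a *reverse projection*. We call $F$ *regular* if the maximizer $\beta^*=\beta^*(F)$ is unique and interior and $H=-\nabla^2\log W(\beta^*)$ is positive definite.

Write $J=R'R$ with $R$ upper triangular with positive diagonal, and define

$$u(z)=-(R')^{-1}g(z,b),\qquad \ell=R\lambda,\qquad S=\sum_iu(Z_i).$$

Here and below the dependence on $(F,b)$ is often suppressed. Then

$$dF^n/dQ_b^n=W(b)^ne^{\ell'S}.\tag{4}$$

Some results also need the non-lattice condition

- **(A5)** $|E_b\exp(it'u(Z)[\neg p])|<1$ for all $t\ne0$ and all $(F,b)\in\mathcal F\times B$.

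As an illustration, consider logistic or Poisson regression with true parameter $\theta$ and bounded regressors with $Exx'>0$. Let $\rho$ be half the deviance. Then $\lambda(b)=\theta-b$. Under $Q_b$ the regression parameter is $b$, and the law of $x$ is reweighted by a factor bounded away from zero and infinity. Hence (A1)–(A3) hold on every box. Condition (A5) holds if $x[\neg p]$ has a density given $x[p]$.

The letters $c$ and $C$ without subscript denote positive constants that do not depend on $n$, $F$ or $b$. Inequalities involving them are asserted for all sufficiently large $n$.

## 3 Asymptotic Results for the Conditional Distribution

### 3.1 Where the Estimator Concentrates

The first result does not depend on the particular procedure (1). Put $\bar D=n^{-1}\sum_iD(Z_i)$.

**Theorem 3.1** *Let $F$ satisfy (A1)–(A3). Let $E_n'$ be any events, and $\hat\beta_n$ any statistics with values in $B$ on $E_n'$. Suppose that*

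*(i) for every $L$, $n^{-1}\nabla L_n(\hat\beta_n)\to0$ uniformly on $E_n'\cap\{\bar D\le L\}$, and*

*(ii) $n^{-1}\log\Pr_b(E_n')\to0$ for some maximizer $b$ of $W$.*

*Then $n^{-1}\log\Pr_F(E_n')\to\log\max_BW$. Conditionally on $E_n'$, the distance from $\hat\beta_n$ to the set of maximizers of $W$ tends to zero in probability.*

Condition (i) says that the model is selected only if it nearly solves the full estimating equations. Condition (ii) says that its selection is not exponentially rare when it is correct.

Consider, for example, the rule that minimizes $2m_j+jd_n$ over $j$, where $d_n=o(n)$ and $\liminf d_n>0$. This includes AIC and BIC. It satisfies (i) by inequality (11) below. It satisfies (ii) if the maximizer $b$ is interior and $b_p\ne0$, since $M_p$ is then the smallest correct model under $Q_b$.

### 3.2 A Uniform Approximation

Let $U=S/\sqrt n$. Let $V$ and $V_0$ be the sums of $(R')^{-1}\nabla^2\rho(Z_i,b)R^{-1}$ and of $v(Z_i,b)$, centered under $Q_b$ and divided by $\sqrt n$. For $h\in\mathbf R^P$ and $j>p$ put

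$$\psi(h)=h'Vh+\tfrac13E_b\nabla^3\rho(Z,b)[R^{-1}h,R^{-1}h,R^{-1}h],\qquad e_j=\frac{c_j^2V_0+\psi(U^{(j)})-\psi(U^{(j-1)})}{2c_j^2\sigma^2}.$$

Let $E^G$ denote expectation computed as if these normalized sums were jointly normal with their $Q_b$-covariance. Let $\varphi_b$ be the resulting density of $U$, and set

$$\gamma_b(x)=\varphi_b(x)\,E^G\Big[\exp\Big(\sum_{j>p}\ell_jU_je_j\Big)\,\Big|\,U=x\Big].$$

Given $U$, the exponent is affine in $(V,V_0)$. Hence $\log\gamma_b$ is a polynomial in $x$ that can be read off from the normal moment generating function.

The approximating density is zero outside $B$, and for $b\in B$ it is

$$f_n(b)=n^{p/2}\det R_p\;W(b)^n\;\mathbf 1\Big\{\sqrt n|b_p|\ge\frac{c_p\sigma}{R_{pp}}\Big\}\int_{|x_j|<c_j\sigma,\ j>p}e^{\sqrt n\,\ell[\neg p]'x}\gamma_b(0,x)\,dx,\tag{5}$$

where $R$, $\sigma$ and $\ell$ are evaluated at $b$. Put $\pi_n=\int f_n(b)\,db$.

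**Theorem 3.2** *Suppose (A1)–(A5) hold. For $\delta\in\{1,\frac12,\frac13,\dots\}$, let $A$ range over the cubes of the grid with mesh $\delta/\sqrt n$. Then*

$$\sup_{F\in\mathcal F}\ \frac1{\pi_n}\sum_A\Big|\Pr\nolimits_F(E_n,\ \hat\theta(p)\in A)-\int_Af_n\Big|\longrightarrow0.\tag{6}$$

*Moreover $\pi_n\ge c\max_BW^n$. As a consequence, uniformly in $F\in\mathcal F$,*

$$\frac{\Pr_F(E_n)}{\pi_n}\to1\qquad\text{and}\qquad\sup_{t\in\mathbf R^p}\Big|\Pr\nolimits_F(\hat\theta(p)\le t\mid E_n)-\frac1{\pi_n}\int_{b\le t}f_n\Big|\to0.$$

The theorem does not require $M_p$ to be correct or nearly correct. Nor does it require the maximizer of $W$ to be unique or non-degenerate. The indicator in (5) is the excision found by LP. The integral records the tests that were accepted. In the known-variance case of LP it does not depend on $b$, which is why those tests leave no trace there.

## 4 Rates and Limiting Conditional Distributions

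Define

$$a(b)=\sigma\sum_{j>p}c_j|\ell_j|,\qquad \Gamma_n(b)=\frac{e^{\sqrt n\,a(b)}}{\prod_{j>p}(1+\sqrt n|\ell_j|)},\qquad I_n(b)=W(b)^n\Gamma_n(b).$$

The next theorem does not use (A5), so it also covers discrete data.

**Theorem 4.1** *Suppose (A1)–(A3) hold and every $F\in\mathcal F$ is regular. Then, for all $F\in\mathcal F$ and $t>0$,*

$$cI_n(\beta^*)\le\Pr\nolimits_F(E_n)\le CI_n(\beta^*),\tag{7}$$

$$\Pr\nolimits_F\big(\sqrt n|\hat\theta(p)-\beta^*|>t\mid E_n\big)\le C(e^{-ct^2}+e^{-cn}).$$

In particular, a ball around $\hat\theta(p)$ with radius a suitable multiple of $n^{-1/2}$ is a conditional confidence set for $\beta^*$, uniformly over $\mathcal F$.

**Corollary 4.2** *Suppose in addition that (A5) holds. Evaluate all quantities at $(F,\beta^*(F))$.*

*(a) Fix $F\in\mathcal F$. Suppose that $\beta^*_p\ne0$ or $c_p=0$, and that each $\ell_j$, $j>p$, is either non-zero at $\beta^*$ or identically zero near it. Then, conditionally on $E_n$,*

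$$\sqrt n(\hat\theta(p)-\beta^*)\Rightarrow N(H^{-1}\nabla a,\ H^{-1}).$$

*(b) Let $F_n\to F$ in $\mathcal F$ with $\log\Pr_{F_n}(E_n)=o(n)$ and $\sqrt n\beta^*_p(F_n)\to\nu\in[-\infty,\infty]$. Suppose the information equality $\Sigma=\sigma^2J$ holds at the limit. Then, conditionally on $E_n$, the law of $\sqrt n(\hat\theta(p)-\beta^*(F_n))$ converges to $N(0,\sigma^2J_p^{-1})$ conditioned on $\{t:|t_p+\nu|\ge c_p\sigma/R_{pp}\}$.*

Part (a) replaces Corollary 4.5(c) of LP. The center and the covariance change, and there is a bias that depends on the critical values. Part (b) says that the excised normal law (36) of LP survives throughout the subexponential range once it is centered at $\beta^*$.

**Example 4.3** Consider the pooling of two variances (Bancroft (1944)). Let $Z=(y_1,y_2)$ have independent $N(0,v_k)$ components, with $(v_1,v_2)$ in a compact subset of $(0,\infty)^2$. Model the log-variances as $\theta_1$ and $\theta_1+\theta_2$, let $\rho$ be half the deviance, and take $p=1$ and $c_1=0$. Under $Q_b$ both variances equal $e^b$, so

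$$-\log W(b)=\tfrac12\sum_{k=1}^2\big(e^b/v_k-1-b+\log v_k\big).$$

All assumptions hold for a large enough $B$, and every law is regular. The pseudo-true variance $e^{\beta^\circ}$ is the arithmetic mean of $v_1$ and $v_2$, whereas $e^{\beta^*}$ is their *harmonic* mean. Direct calculation gives

$$\beta^\circ-\beta^*=-2\log W(\beta^*),\qquad |\ell(\beta^*)|^2\le-C\log W(\beta^*).$$

Write $k_n=-\log\Pr(E_n)$. By (7) and Corollary 4.2, the conditional coverage of the textbook interval behaves as follows:

- for $\beta^*$ it tends to the nominal level whenever $k_n=o(n)$;
- for $\beta^\circ$ it tends to the nominal level if $k_n=o(\sqrt n)$, and to zero if $k_n/\sqrt n\to\infty$.

## 5 Which Target Can Be Estimated

One might hope to recover $\beta^\circ$ by correcting $\hat\theta(p)$. This is impossible. Let $F$ be regular, put $Q=Q_{\beta^*}$, and consider the arc

$$dF_s\propto(dF/dQ)^s\,dQ\qquad(0\le s\le1).$$

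It runs from $F_0=Q$, under which $M_p$ is correct with parameter $\beta^*$, to $F_1=F$.

For the regression models of Sections 2 and 6, $F_s$ is a model of the same kind, with parameter $\beta^*+s(\theta-\beta^*)$ and reweighted regressors. In Example 4.3 it is obtained by interpolating the precisions. In these cases the arc stays in the model and satisfies (A1)–(A3).

**Theorem 5.1** *Let $F$ be regular and let $\{F_s:0\le s\le1\}$ satisfy (A1)–(A3). Then every $F_s$ is regular with $\beta^*(F_s)=\beta^*(F)$. Let $T$ be any Euclidean-valued functional on the arc.*

*(a) There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $0<t<s\le1$ and every estimator $\hat T$ based on the entire sample,*

$$\max_{G\in\{F_s,F_t\}}\Pr\nolimits_G\Big(|\hat T-T(G)|\ge\tfrac12|T(F_s)-T(F_t)|\ \Big|\ E_n\Big)\ge c\,(t/s)^q.$$

*(b) Suppose some estimator is consistent for $T$ conditionally on $E_n$ at each $F_s$, $s>0$. Then $T(F_s)$ is constant for $s\in(0,1]$. If also $T(F_s)$ tends to the true parameter of $F_0$ as $s\to0$, then $T(F)=\beta^*(F)$.*

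*(c) Suppose $T(F_s)$ is not constant on $(0,1)$, and let $\alpha<1/2$. Let $\mathcal C_n$ be confidence sets for $T$ whose asymptotic conditional coverage is at least $1-\alpha$ at each $F_s$. Then $\liminf_n\Pr_{F_s}(\operatorname{diam}\mathcal C_n\ge\epsilon\mid E_n)>0$ for some $s$ and some $\epsilon>0$.*

Theorems 4.1 and 5.1(b) together characterize $\beta^*$. Among the targets that are continuous along the arc and equal the true parameter when the model is correct, it is the only one that can be estimated given the selection.

The pseudo-true parameter is such a target, because $E_{F_s}\rho$ is convex and varies continuously with $s$, uniformly on $B$. If $\beta^\circ(F)\ne\beta^*(F)$, it therefore has no conditionally consistent estimator on the arc, and no shrinking conditional confidence sets.

The impossibility results of Leeb and Pötscher (2006) concern uniform estimation of a distribution function. Here even pointwise consistency fails, and it fails for the parameter itself.

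## 6 The Normal Linear Model with Random Regressors

Let $y=x'\theta+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, and use least squares with estimated variance. Assume that $x$ is bounded, that $Exx'>0$, and that $\Pr(w'x[p]=0)=0$ for every $w\ne0$. The last condition allows an intercept.

**Proposition 6.1** *In this model*

$$W(b)=E\exp\Big(-\frac{(x'\theta-x[p]'b)^2}{2\sigma^2}\Big),\tag{8}$$

*which is $\sigma\sqrt{2\pi}$ times the density of $y-x[p]'b$ at zero. Its maximizers over $\mathbf R^p$ form a non-empty compact set. If this set lies in the interior of $B$, then (A1)–(A5) hold and $\Pr(E_n\mid\hat p=p)\to1$ exponentially fast. In particular, conditionally on $\hat p=p$, the distance from $\hat\theta(p)$ to the set of maximizers of (8) tends to zero in probability.*

For a fixed law, Theorem 3.2, Theorem 4.1, Corollary 4.2(a) and Theorem 5.1(b),(c) thus hold with $\{\hat p=p\}$ in place of $E_n$.

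Maximizing the density of the residual at zero defines modal regression (Lee (1989), Kemp and Santos Silva (2012)). For an intercept-only model, $\beta^*$ is the mode of $y$ and $\beta^\circ$ is its mean. In the regular case, differentiating (8) gives

$$H=\sigma^{-2}E_{\beta^*}\Big[x[p]x[p]'\Big(1-\frac{(x'\theta-x[p]'\beta^*)^2}{\sigma^2}\Big)\Big].$$

Hence $H^{-1}\ge\sigma^2J_p^{-1}$, so the textbook covariance understates the conditional one.

These results are consistent with LP. Given the design, their centering remains correct. But an incorrect model is selected mostly for designs that hide the omitted effect, and that moves the center.

**Example 6.2** Let $y=\theta_1+\theta_2x+\epsilon$ with $x=\pm1$ equally likely, $\sigma=1$, $\theta_2>0$, $p=1$ and $c_1=0$. Then $\hat\theta(1)=\bar y$ and $\beta^\circ=\theta_1$. With $b=\theta_1+t$,

$$\log W=\text{const}-t^2/2+\log\cosh(\theta_2t),\qquad a=c_2\theta_2/\cosh(\theta_2t).$$

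Since $\ell_2>0$, the density $f_n$ is proportional to $W^ne^{\sqrt na}$ times a factor that converges uniformly to a positive continuous function. Conditionally on $\hat p=1$, Theorem 3.2 therefore gives three regimes.

- If $\theta_2<1$, then $\sqrt n(\bar y-\theta_1)\Rightarrow N(0,1/(1-\theta_2^2))$.
- If $\theta_2=1$, then $n^{1/4}(\bar y-\theta_1)$ has a limiting density proportional to $\exp(-z^4/12-c_2z^2/2)$.
- If $\theta_2>1$, then $\bar y-\theta_1$ converges in law to $\pm t_0$ with equal probabilities, where $t_0>0$ solves $t_0=\theta_2\tanh(\theta_2t_0)$.

This is the Curie–Weiss phase transition (Ellis and Newman (1978)). It occurs although the omitted regressor is randomized and orthogonal to the intercept in the population.

## 7 Remarks

**Remark 7.1** The density (5) depends on $F$. Like the approximation of LP, it describes the estimator and is not itself an inference procedure. The constants in Theorem 4.1 depend on the class $\mathcal F$.

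**Remark 7.2** Theorem 5.1 concerns the non-randomized procedure (1). Data splitting does estimate $\beta^\circ$ conditionally. So if $\beta^\circ$ is the target and the guarantee is to cover incorrect models, the procedure has to be changed or further information has to be supplied.

**Remark 7.3** We have not treated dependent data, non-convex contrasts, growing dimension, or scores without exponential moments.

## 8 Conclusion

For smooth convex M-estimation with iid data, and under the assumptions of Section 2, the distribution of the post-model-selection estimator has an explicit uniform approximation whether or not the selected model is correct. The approximation shows that the estimator estimates the reverse projection. In the regular case the pseudo-true parameter, where it differs from this projection, cannot be recovered from the selected sample by any method. The distinction does not show in the normal linear model with fixed regressors, because the two projections coincide there.

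## A Auxiliary Lemmata

Throughout this appendix (A1)–(A3) are in force.

**Lemma A.1** *The functions $\lambda$, $W$ and $E_bh(Z,b)$, where $h$ is any polynomial in $\rho$ and its derivatives up to order three, are continuously differentiable in $b$. They and their derivatives are continuous on $\mathcal F\times B$. Moreover $W\ge c$ and*

$$\nabla\log W=(J\lambda)[p]=R_p'\,\ell[p].\tag{9}$$

*Where $\lambda=0$, the derivative $\partial\lambda/\partial b$ consists of the first $p$ columns of $-\Sigma^{-1}J$.*

**Proof:** Jensen's inequality gives $W\ge c$. Near $(\lambda_0,b_0)=(\lambda(b_0),b_0)$ we have

$$|\lambda'g(z,b)-\lambda_0'g(z,b_0)|\le C(|\lambda-\lambda_0|+|b-b_0|)D(z).$$

So (A2) permits differentiation under the integral. Apply the implicit function theorem to $E_F[ge^{\lambda'g}]=0$, whose Jacobian in $\lambda$ is $W\Sigma$. This gives differentiability and the two formulas.

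For joint continuity let $(F_n,b_n)\to(F,b)$, and pass to a subsequence along which $\lambda_n\to\bar\lambda$. Let $h_n\to h$ pointwise with $|h_n|\le CD^k$. On $\{D\le K\}$ the integrals $\int h_ne^{\lambda_n'g(\cdot,b_n)}dF_n$ converge, by total variation convergence and bounded convergence. By (A2), the integrals over $\{D>K\}$ are uniformly small for large $K$. So the full integrals converge.

Taking $h_n=g(\cdot,b_n)$ shows that $\bar\lambda$ is a minimizer in (2). The minimizer is unique because $\Sigma>0$. All quantities in the lemma, and their derivatives, are continuous functions of $\lambda$ and of such integrals. □

Consequently $R$, $\sigma$, $\ell$ and the coefficients of $\log\gamma_b$ are bounded and uniformly Lipschitz in $b$, and $\nabla^2\log W$ is jointly continuous. Put $r_n(b)=\sqrt n|\nabla\log W(b)|$. Then $c\le\Gamma_n\le e^{C\sqrt n}$, and for $b$ and $b+t/\sqrt n$ in $B$,

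$$\begin{aligned}\log\Gamma_n(b+t/\sqrt n)&=\log\Gamma_n(b)+O(|t|),\qquad r_n(b+t/\sqrt n)=r_n(b)+O(|t|),\\ \log I_n(b+t/\sqrt n)&=\log I_n(b)+\sqrt n\,t'\nabla\log W(b)+O(|t|+|t|^2).\end{aligned}\tag{10}$$

By Markov's inequality, $\Pr_F(\bar D>L)\le(Ce^{-\eta L})^n$. Fix $L>1+\sup E_bD$ so large that this bound is at most $e^{-n}\inf W^n$. The event $\{\bar D>L\}$ is then negligible in all that follows.

**Lemma A.2** *Suppose that $\bar D\le L$, that all tests $j>p$ accept, and that $\hat\theta(p)$ and $b$ lie in $B$ with $|\hat\theta(p)-b|\le\sqrt{p/n}$. Then $|U|\le C$.*

**Proof:** A step of length $t\le\eta$ from $\hat\theta(p)$ against the gradient gives

$$t\,|\nabla L_n(\hat\theta(p))|-CLnt^2\le m_p-m_P.\tag{11}$$

Since $m_P\le nL$, we have $\hat\sigma^2\le C$, and acceptance gives $m_p-m_P\le C$. Take $t=n^{-1/2}$ to get $|\nabla L_n(\hat\theta(p))|\le C\sqrt n$. The bound $CLn$ on the Hessian transfers this to $b$. □

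Let $\Xi$ be the vector consisting of $U$, $V$, $V_0$ and the similarly centered and normalized sums of $\nabla^3\rho(Z_i,b)$ and $D(Z_i)$. Put $N=1+|\Xi|$.

**Lemma A.3** *For each $K$ there is $\epsilon>0$ such that the following holds for large $n$ on $\{|U|\le K,\ N\le\epsilon\sqrt n\}$, with constants depending on $K$. The minimizer $\hat\theta(p)$ is unique,*

$$\sqrt nR_p(\hat\theta(p)-b)=U[p]+O(N/\sqrt n),$$

*and for $j>p$*

$$2(m_{j-1}-m_j)-c_j^2\hat\sigma^2=U_j^2-c_j^2\sigma^2(1+2e_j/\sqrt n)+O(N^2/n).\tag{12}$$

*Hence acceptance of test $j$ implies $|S_j|\le c_j\sigma\sqrt n+CN$, and is implied by $|S_j|\le c_j\sigma\sqrt n-CN$. If also $N\le K$, then $\hat\sigma^2=\sigma^2+o(1)$ and, for each fixed $K'$, uniformly,*

$$\min\{2(m_{p-1}-m_p),K'\}=\min\{(U_p+\sqrt nR_{pp}b_p)^2,K'\}+o(1).\tag{13}$$

**Proof:** Put $\Delta(h)=L_n(b+R^{-1}h/\sqrt n)-L_n(b)$. Because $R$ is upper triangular, the model $M_j$, $j\ge p$, corresponds to $h\in M_j$. We have $\bar D\le C$, so for bounded $h$ Taylor's theorem gives

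$$\Delta(h)=-U'h+\tfrac12|h|^2+\frac{\psi(h)}{2\sqrt n}+O(N/n),$$

$$\nabla\Delta(h)=h-U+O(N/\sqrt n),\qquad\nabla^2\Delta(h)=I+O(N/\sqrt n).$$

For small $\epsilon$ the Hessian is at least $I/2$ on $\{|h|\le4K+1\}$. So $\Delta$ has a strict local minimizer on $M_j$ inside this ball. By convexity it is the unique global minimizer on $M_j$.

The gradient along $M_j$ at $U^{(j)}$ is $O(N/\sqrt n)$. Hence the minimizer is $U^{(j)}+O(N/\sqrt n)$, and

$$2(m_j-L_n(b))=-|U^{(j)}|^2+\psi(U^{(j)})/\sqrt n+O(N^2/n).$$

Also $m_P=L_n(b)+O(1)$, so $\hat\sigma^2=\sigma^2+V_0/\sqrt n+O(1/n)$. This proves (12). The statements about $S_j$ follow because $|e_j|\le CN$.

Finally, $M_{p-1}$ corresponds to $\{h\in M_p:h_p=-\sqrt nR_{pp}b_p\}$. If $N\le K$, then $2(\Delta(h)-\min_{M_p}\Delta)=|h-U^{(p)}|^2+o(1)$ on bounded subsets of $M_p$. By convexity this function exceeds $K'$ outside a fixed ball. This gives (13). □

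**Lemma A.4** *(a) For every unit cube $A\subset\mathbf R^q$ and $1\le k\le\sqrt n$,*

$$\Pr\nolimits_b(S[\neg p]\in A,\ N\ge k)\le Cn^{-q/2}e^{-ck^2}.$$

*(b) Let $(F_n,b_n)\to(F,b)$ and $s_n/\sqrt n\to x\in\mathbf R^q$. Let $\mu_n$ be $n^{q/2}$ times the law of $(S[\neg p]-s_n,\Xi)$ under $\Pr_{b_n}$. Let $\varphi$ be the limiting normal density of $U[\neg p]$, and put*

$$\mu(ds,d\xi)=\varphi(x)\,ds\,\Pr\nolimits^G(\Xi\in d\xi\mid U[\neg p]=x),\qquad w_\tau(s)=\prod_j\Big(\frac{\sin\tau s_j}{\tau s_j}\Big)^2.$$

*For all $\tau>0$ below a fixed constant, the $\Xi$-marginal of $w_\tau\mu_n$ converges weakly to that of $w_\tau\mu$. Under (A5), $w_\tau\mu_n\to w_\tau\mu$ weakly.*

**Proof:** Let $\chi_n(t,\zeta)$ be the joint characteristic function of one summand of $S[\neg p]$ and of $\sqrt n\,\Xi$. Let $w$ be continuous and integrable with compactly supported Fourier transform $\hat w$. Then

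$$\int w(s)e^{i\zeta'\xi}d\mu_n=\frac{n^{q/2}}{(2\pi)^q}\int\hat w(t)e^{-it's_n}\chi_n(t,\zeta/\sqrt n)^n\,dt.\tag{14}$$

Third moments are bounded and $\mathrm{Cov}_b\,u\ge cI$. So there is $\tau_0>0$ such that $|\chi_n(t,\zeta/\sqrt n)|^n\le C_\zeta e^{-cn|t|^2}$ for $|t|\le\tau_0$. For small $\tau$, the function $\hat w_\tau$ is supported in this ball.

Take $w=w_\tau$ and $\zeta=0$. Then (14) is bounded uniformly in $s_n$, so every unit cube has probability at most $Cn^{-q/2}$. Now split the sample into two halves. If $N\ge k$, one half contributes at least $(k-1)/2$ to $|\Xi|$. By Bernstein's inequality this has probability at most $Ce^{-ck^2}$. Condition on that half and apply the cube bound to the other half. This proves (a).

For (b), substitute $t/\sqrt n$ for $t$ in (14) with $w=w_\tau$. By dominated convergence and Gaussian Fourier inversion, the limit is $\int w(s)e^{i\zeta'\xi}d\mu$. Lévy's continuity theorem gives the first claim.

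Under (A5), $|\chi_n(t,\zeta/\sqrt n)|$ is eventually bounded away from one on compact sets of $t$ that exclude zero. Indeed, these functions converge locally uniformly, by the proof of Lemma A.1. So the same limit holds for $w(s)=w_\tau(s)e^{i\omega's}$ with any $\omega$, and Lévy's theorem gives the second claim. □

## B Proofs for Section 3

**Proof of Theorem 3.1:** Let $b$ be as in (ii) and let $\epsilon>0$. By (4),

$$\Pr\nolimits_F(E_n')\ge W(b)^ne^{-\epsilon n}\big(\Pr\nolimits_b(E_n')-\Pr\nolimits_b(|\ell'S|>\epsilon n)\big).$$

The last probability is exponentially small. Hence $\Pr_F(E_n')\ge(\max W)^ne^{-o(n)}$.

Now let $B'\subset B$ be compact, and cover it by finitely many $\epsilon$-balls with centers $b\in B'$. On $E_n'\cap\{\bar D\le L,\ |\hat\beta_n-b|\le\epsilon\}$, condition (i) gives $|S|\le C\epsilon n$ for large $n$. By (4) this event has probability at most $W(b)^ne^{C\epsilon n}$. Therefore

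$$\limsup_n\, n^{-1}\log\Pr\nolimits_F(E_n',\hat\beta_n\in B')\le\log\max_{B'}W.$$

Apply this to $B'=B$, and to $B$ with an open neighborhood of the maximizers removed. □

We call the grid cubes of side $n^{-1/2}$ that meet $B$ *blocks*, and choose in each a reference point in $B$. The cubes of side $\delta/\sqrt n$ are called *cells*. Let $G_A$ be the event that $\bar D\le L$, all tests $j>p$ accept, and $\hat\theta(p)\in A\cap B$. Let $f_n^0$ be $f_n$ without the indicator. Since $\gamma_b$ is bounded above and below on the domain of integration in (5),

$$c\,n^{p/2}I_n(b)\le f_n^0(b)\le Cn^{p/2}I_n(b)\qquad(b\in B).\tag{15}$$

**Lemma B.1** *Suppose (A1)–(A3) hold.*

*(a) For a block $A$ with reference point $b$,*

$$\Pr\nolimits_F(G_A)+\int_Af_n^0\le CI_n(b)e^{Cr_n(b)}.$$

*(b) Suppose also (A5), and fix $r$ and $\delta$. Uniformly over $F$ and over cells $A=b+\delta n^{-1/2}[0,1)^p\subset B$ with $r_n(b)\le r$,*

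$$\Big|\log\frac{\Pr_F(G_A)}{\int_Af_n^0}\Big|\le C(1+r)\delta+o(1).$$

*Call the cell critical if $\big|\sqrt n|b_p|-c_p\sigma/R_{pp}\big|\le2\delta$. On a cell that is not critical, the indicator in (5) is constant. On $G_A$ it equals the indicator that test $p$ rejects, except on an event of probability $o(I_n(b))$.*

**Proof:** (a) The bound on the integral follows from (10) and (15). By (4), $\Pr_F(G_A)=W^nE_b[e^{\ell'S};G_A]$. On $G_A$ we have $|U|\le C$ by Lemma A.2, so (9) gives $\ell[p]'S[p]\le Cr_n$. Summing geometric series gives, for $k\ge1$,

$$n^{-q/2}\sum_{s\in\mathbf Z^q:\ |s_j|\le c_j\sigma\sqrt n+Ck}e^{\ell[\neg p]'s}\le Ce^{Ck}\Gamma_n.\tag{16}$$

Split $G_A\cap\{N\le\epsilon\sqrt n\}$ according to the integer part $k$ of $N$ and the unit cube containing $S[\neg p]$. Apply Lemma A.3, Lemma A.4(a) and (16). The remaining event $\{N>\epsilon\sqrt n\}$ has probability at most $Ce^{-cn}$, while $e^{\ell'S}\le e^{C\sqrt n}$ on $G_A$. Thus, for every integer $K\ge1$,

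$$E_b[e^{\ell'S};G_A,\ N\ge K]\le Ce^{Cr_n}\Gamma_n\sum_{k\ge K}e^{Ck-ck^2}+Ce^{C\sqrt n-cn}.\tag{17}$$

Taking $K=1$ proves (a).

(b) Inequality (17) also holds for cells. Insert in the expectation a continuous cutoff that equals one for $N\le K$ and zero for $N\ge K+1$. By (17), this changes the expectation by at most $(\epsilon_K+o(1))\Gamma_n$, where $\epsilon_K\to0$ as $K\to\infty$.

On $\{N\le K+1\}$ the condition $\bar D\le L$ holds for large $n$. Put $\tilde S_j=S_j-U_je_j$ for $j>p$, so that $|\tilde S_j|=|S_j|(1-e_j/\sqrt n)$. By Lemma A.3, the event $G_A$ is described by

$$|\tilde S_j|<c_j\sigma\sqrt n\quad(j>p),\qquad R_p^{-1}U[p]\in[0,\delta)^p,\tag{18}$$

up to displacements of the boundaries by a uniform $o(1)$. Moreover, exactly,

$$\ell'S=\ell[\neg p]'\tilde S+\sqrt n\,\ell[p]'U[p]+\sum_{j>p}\ell_jU_je_j.$$

Take any sequence of laws, of admissible cells, and of points $s_n\in\mathbf Z^q$ with $|s_{n,j}|\le c_j\sigma\sqrt n+2$. Consider the part of the expectation on which $\tilde S\in s_n+[0,1)^q$, multiplied by $n^{q/2}e^{-\ell[\neg p]'s_n}$. Pass to a subsequence along which $(F_n,b_n)$, $\sqrt n\,\ell[p]$ and $s_n/\sqrt n$ converge, and along which the numbers $c_j\sigma\sqrt n\pm s_{n,j}$ converge in $[-\infty,\infty]$.

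This part lies between two integrals with respect to $\mu_n$, obtained by displacing the boundaries in (18) inward and outward. The integrands are uniformly bounded and vanish outside a fixed compact set. They converge locally uniformly to a common limit, except where a coordinate of $s-(U_je_j)_{j>p}$ or of $R_p^{-1}U[p]$ takes one of finitely many values. That exceptional set is $\mu$-null.

Choose $\tau$ so small that $w_\tau>0$ on the compact set. By Lemma A.4(b), both integrals converge to the corresponding integral with respect to $\mu$. Since $\mu$ is Lebesgue measure in $s$, the shift by $(U_je_j)_{j>p}$ disappears when we integrate over $s$ first.

The sequence was arbitrary, so the error is uniformly $o(n^{-q/2}e^{\ell[\neg p]'s})$ for each unit cube $s+[0,1)^q$. By (16) these errors sum to $o(\Gamma_n)$. In the Gaussian expression the exponent is affine in $(V,V_0)$ with bounded coefficients. So the cutoff can be removed from it at a cost $\epsilon_K'\Gamma_n$, where $\epsilon_K'\to0$. Letting $K\to\infty$ and substituting $s=\sqrt n\,x$, we obtain

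$$E_b[e^{\ell'S};G_A]=\int_{\delta R_p[0,1)^p}\int_{|x_j|<c_j\sigma}e^{\sqrt n\,\ell[p]'z+\sqrt n\,\ell[\neg p]'x}\gamma_b(z,x)\,dx\,dz+o(\Gamma_n).$$

Setting $z=0$ changes the integrand by a factor $\exp(O((1+r)\delta))$. Up to such a factor, therefore, $\Pr_F(G_A)=\delta^pn^{-p/2}f_n^0(b)(1+o(1))$.

The function $f_n^0$ varies over the cell by a factor of the same form. For $W^n$ this is Taylor's theorem. For the integral in (5), substitute $x=\sigma\tilde x$ and use the Lipschitz bounds following Lemma A.1. This proves the first claim.

Finally, $\sigma/R_{pp}$ varies by $O(n^{-1/2})$ over the cell, and $|U_p|/R_{pp}\le\delta+o(1)$ on $G_A\cap\{N\le K\}$. The claims about cells that are not critical now follow from (13) and (17). □

**Proof of Theorem 3.2:** Let $\mathcal I_n=\sum I_n(b)$, where the sum runs over the reference points of all blocks. The block containing a maximizer of $W$ shows that $\mathcal I_n\ge c\max W^n$.

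*Step 1: blocks with large $r_n$ are negligible.* We claim that, for every fixed $k$,

$$\sum I_n(b)e^{kr_n(b)}\le C_k\mathcal I_n.\tag{19}$$

By (A4) and compactness there is $\epsilon_0>0$ such that $W\le e^{-\epsilon_0}\max W$ within distance $\epsilon_0$ of the boundary of $B$. Since $r_n\le C\sqrt n$, the blocks with reference points there contribute $o(\mathcal I_n)$.

From any other reference point $b$, move a distance $(k+\sqrt p)/\sqrt n$ in the direction of $\nabla\log W(b)$, or stay at $b$ if this gradient vanishes. Let $b'$ be the reference point of the block reached. By (10), $I_n(b)e^{kr_n(b)}\le C_kI_n(b')$. Each $b'$ arises from a bounded number of points $b$. This proves (19).

Call a block *good* if its reference point satisfies $r_n\le r$ and is at distance more than $\epsilon_0$ from the boundary. By (19) and Lemma B.1(a), the other blocks contribute at most $(Ce^{-r}+o(1))\mathcal I_n$ to each of $\Pr_F(E_n)$, $\pi_n$ and $\mathcal I_n$.

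*Step 2: $\pi_n\ge c\,\mathcal I_n$.* For this step fix $r$ so that the good blocks carry half of $\mathcal I_n$. Translate each good block away from $\{b_p=0\}$ by a fixed number of blocks, large enough that the indicator in (5) equals one on the image. This map is at most two-to-one. By (10) and (15), the integral of $f_n$ over the image is at least $cI_n(b)$. Summing proves the claim, and with it $\pi_n\ge c\max W^n$.

*Step 3: good blocks.* Within a good block, $f_n^0$ varies by a factor depending only on $r$, and at most a fraction $C\delta$ of the cells is critical. By Lemma B.1(b), the critical cells therefore contribute at most $C_r\delta\,\mathcal I_n$ to the sum in (6). By the same lemma, the other cells contribute at most $(C_r\delta+o(1))\mathcal I_n$.

So the upper limit of the left side of (6) is at most $Ce^{-r}+C_r\delta$. Refining the grid can only increase that side. We may thus replace $\delta$ by $\delta/k$, let $k\to\infty$, and then let $r\to\infty$. This proves (6).

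The convergence $\Pr_F(E_n)/\pi_n\to1$ is immediate. The boundary of an orthant cuts at most a fraction $p\delta$ of the cells in any block. As in Steps 1 and 3, those cells have mass at most $(Ce^{-r}+C_r\delta+o(1))\pi_n$. This gives the statement about distribution functions. □

## C Proofs for Sections 4, 5 and 6

**Proof of Theorem 4.1:** By uniqueness and Lemma A.1, $\beta^*$ is continuous on $\mathcal F$. By compactness it stays away from the boundary of $B$, and

$$\log W(b)\le\log W(\beta^*)-c|b-\beta^*|^2\qquad(b\in B).$$

With (10), this gives for $b=\beta^*+t/\sqrt n$

$$I_n(b)e^{Cr_n(b)}\le I_n(\beta^*)e^{C|t|-c|t|^2}.\tag{20}$$

Summing Lemma B.1(a) over blocks yields the upper bound in (7). It also yields the tail bound, once the lower bound in (7) is known.

For the lower bound take $b=\beta^*$, so that $\ell[p]=0$ by (9). Suppose $b_p\ge0$; otherwise replace $U_p$ by $-U_p$ below. Let $h(\Xi)\in[0,1]$ be continuous and vanish outside

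$$G=\{N\le K,\ U_p\ge c_p\sigma+1\},$$

and let it equal one on $\{N\le K-1,\ U_p\ge c_p\sigma+2\}$. For large $K$, the quantity $\varphi(x)E^G[h\mid U[\neg p]=x]$ is bounded away from zero for $|x_j|\le c_j\sigma$, uniformly in $F$.

The first part of Lemma A.4(b), applied along subsequences, now gives

$$E_b[w_\tau(S[\neg p]-s)h(\Xi)]\ge cn^{-q/2}\qquad\text{whenever }|s_j|\le c_j\sigma\sqrt n\text{ for all }j>p.$$

The suprema of $w_\tau$ over the unit cubes of $\mathbf Z^q$ are summable. By Lemma A.4(a), the event $|S[\neg p]-s|>d$ therefore contributes at most half of this bound if $d$ is a large enough constant. Hence

$$\Pr\nolimits_b(|S[\neg p]-s|\le d,\ G)\ge cn^{-q/2}.$$

Let $s$ range over the points of $3d\,\mathbf Z^q$ with $|s_j|\le c_j\sigma\sqrt n-CK-d$. These events are disjoint, and by Lemma A.3 they are contained in $E_n$. Using (4) and summing the geometric series gives

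$$\Pr\nolimits_F(E_n)\ge cW^nn^{-q/2}\sum_se^{\ell[\neg p]'s}\ge cW^n\Gamma_n.\qquad\square$$

**Proof of Corollary 4.2:** Put $\beta_n=\beta^*(F_n)$, with $F_n=F$ in part (a). By Theorem 3.2 it suffices to find the limit of $f_n(\beta_n+t/\sqrt n)/f_n^0(\beta_n)$ for almost every $t$. Integrable domination is provided by (15) and (20).

The factor $W^n$ contributes $e^{-t'Ht/2}$. The indicator tends to one in (a), and to $\mathbf 1\{|t_p+\nu|\ge c_p\sigma/R_{pp}\}$ in (b). Substitute $x=\sigma\tilde x$ in (5). The ratio of the two integrals is then $1+o(1)$ times the mean of

$$\exp\Big(\sum_{j>p}\tilde x_j\,t'\nabla(\sigma\ell_j)(\beta^*)\Big).$$

Here $\tilde x$ has the density on $\prod_{j>p}(-c_j,c_j)$ that is proportional to the integrand at $\beta_n$.

In (a), for each $j$, either the gradient vanishes or $\tilde x_j\to c_j\operatorname{sign}\ell_j$ in probability. So the mean tends to $e^{t'\nabla a}$, which proves (a).

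In (b), (7) gives $W_{F_n}(\beta_n)\to1$. Hence $W_F(\beta^*)=1$ and $\lambda(\beta^*)=0$. By Lemma A.1 and the information equality, $\partial\ell/\partial b$ consists of the first $p$ columns of $-R/\sigma^2$. Their last $q$ rows vanish. So $\nabla(\sigma\ell_j)=0$ for $j>p$, and (9) gives $H=J_p/\sigma^2$. □

**Proof of Theorem 5.1:** Let $\lambda$, $\ell$, $a$ and $S$ refer to $(F,\beta^*)$. The law $Q$ is the tilt of $F_s$ by $s\lambda$, and $g(\cdot,\beta^*)$ has mean zero under it. So at $(F_s,\beta^*)$ the tilted law is again $Q$, and $\ell$ and $a$ are multiplied by $s$.

Let $Q'$ be the tilted law at $(F_s,b)$. Then

$$\mathrm{KL}(Q'\|F_s)=s\,\mathrm{KL}(Q'\|F)+(1-s)\mathrm{KL}(Q'\|Q)+\kappa_s,$$

where $\kappa_s$ does not depend on $b$. By (3),

$$-\log W_{F_s}(b)\ge-s\log W_F(b)-(1-s)\log W_Q(b)+\kappa_s,\tag{21}$$

with equality at $b=\beta^*$.

Now $W_Q(b)\le1$, with equality only if $E_Qg(Z,b)=0$. By convexity and (A3), this happens only at $\beta^*$. By Lemma A.1, the Hessian of $-\log W_Q$ there is $(J\Sigma^{-1}J)_p>0$. So $Q$ is regular, and (21) shows that every $F_s$ is regular with maximizer $\beta^*$.

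Put $z_n(s)=E_Q[e^{s\ell'S};E_n]$. By (4) and (7), uniformly in $s\in[0,1]$,

$$\log z_n(s)=s\sqrt n\,a-\sum_{j>p}\log(1+s\sqrt n|\ell_j|)+O(1).\tag{22}$$

Under $F_s$, the conditional law of the sample given $E_n$ has $Q^n$-density $e^{s\ell'S}\mathbf 1_{E_n}/z_n(s)$. The Hellinger affinity of two such laws is therefore

$$\mathcal A_n(s,t)=\frac{z_n((s+t)/2)}{\sqrt{z_n(s)z_n(t)}}.$$

The terms of (22) that are linear in $s$ cancel in this ratio. For $t<s$ and $x\ge0$,

$$\frac{\sqrt{(1+sx)(1+tx)}}{1+(s+t)x/2}\ge\sqrt{\frac{1+tx}{1+sx}}\ge\sqrt{\frac ts}.$$

Hence $\mathcal A_n(s,t)\ge c(t/s)^{q/2}$. By Le Cam's inequality, the error probabilities of any test between the two conditional laws sum to at least $\mathcal A_n(s,t)^2/2$. Apply this to the test that chooses the value of $T$ closer to $\hat T$. This proves (a), and (b) follows at once.

For (c), consider the function

$$s\mapsto\log z_n(s)-s\sqrt n\,a+\sum_{j>p}\log(1+\sqrt n|\ell_j|).$$

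It is convex, and by (22) it is bounded on compact subsets of $(0,1]$, uniformly in $n$. So it is uniformly Lipschitz on any compact interval in $(0,1)$. On such an interval $\mathcal A_n(s,t)\ge e^{-C|s-t|}$, and the total variation distance between the conditional laws is at most $C|s-t|^{1/2}$.

Choose an interval on which $T(F_s)$ is not constant. By subdividing it, find $s$ and $t$ with $T(F_s)\ne T(F_t)$ and $C|s-t|^{1/2}<1-2\alpha$. Under $F_s$, the set $\mathcal C_n$ contains both values with conditional probability at least $1-2\alpha-C|s-t|^{1/2}-o(1)$. □

**Proof of Proposition 6.1:** Here $g=-x(y-x[p]'b)$. Tilt by $\lambda=(\theta-b)/\sigma^2$. This makes $y-x[p]'b$ an $N(0,\sigma^2)$ variable independent of $x$, and it reweights $x$ by the integrand in (8). The tilted mean of $g$ is zero. So this $\lambda$ is the minimizer in (2), and (8) holds.

The weights are bounded away from zero on $B$, so (A1)–(A3) hold with $D=C(1+y^2)$. The characteristic function in (A5) equals $E_b\exp(-\sigma^2(w'x)^2/2)$ for some $w\ne0$, and is thus less than one.

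If $|b|\to\infty$ with $b/|b|$ convergent, then $|x[p]'b|\to\infty$ almost surely. So $W$ vanishes at infinity. Its maximizers therefore form a non-empty compact set, (A4) holds, and $\sup_{b\notin B}W<\max W$.

It remains to bound the probability that $\hat p=p$ and $\hat\theta(p)\notin B$. Let $Y$ be the response vector, $X$ the design matrix, and $X_1$ its first $p$ columns, which have full rank almost surely. Let $\Pi$ project on the orthogonal complement of the column space of $X_1$ within that of $X$.

On $\{\hat p=p,\ \bar D\le L\}$ we have $|\Pi Y|^2=2(m_p-m_P)\le C$. Given $X$, the event $|\Pi Y|^2\le C$ has probability at most $\exp(-|\Pi X\theta|^2/(2\sigma^2)+C\sqrt n)$, and it is independent of $\hat\theta(p)$. Multiplying by the normal density of $\hat\theta(p)$ and using Pythagoras' theorem gives

$$\Pr(\hat p=p,\ \bar D\le L,\ \hat\theta(p)\notin B)\le e^{C\sqrt n}\int_{B^c}E\Big[\det(X_1'X_1)^{1/2}e^{-|X\theta-X_1b|^2/(2\sigma^2)}\Big]db.$$

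By the Cauchy–Binet formula, $\det(X_1'X_1)^{1/2}$ is at most the sum of the absolute $p\times p$ minors of $X_1$. For each minor, the other $n-p$ rows contribute the factor $W(b)^{n-p}$. The minor times the weights of its own $p$ rows has integral at most $(2\pi\sigma^2)^{p/2}$ over $b$. So the right side is at most

$$Cn^pe^{C\sqrt n}\Big(\sup_{b\notin B}W\Big)^{n-p}.$$

This bound and $\Pr(\bar D>L)$ are both exponentially smaller than $\Pr(E_n)$, which is at least $c\max W^n$ by Theorem 3.2. The last assertion follows from Theorem 3.2, because $f_n(b)/\pi_n\le e^{C\sqrt n}(W(b)/\max W)^n$. □
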